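# How Many Moments Does Learning See? A Sharp Resolution Threshold for SGD at All Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

No fixed number of update moments determines every future outcome of stochastic gradient descent. We find the number that does. At step size $\eta\to0$ it is
$$k_\eta=\frac{\log(1/\eta)}{\log\log(1/\eta)},$$
with leading constant one in every dimension. The objective is an arbitrary smooth function on the torus, and the gradient noise is bounded, smooth, and able to move in every direction. Every rule that matches $(1+\epsilon)k_\eta$ conditional moments has asymptotically the same law as SGD, uniformly over all horizons, even if an adversary picks each update law from the entire history. With $(1-\epsilon)k_\eta$ moments, a stationary controller changes the outcome by a constant on every landscape with two nondegenerate local minima. Across this transition the worst-case discrepancy is $\min\{1,1/(\eta\,k!)\}$, up to a factor $\eta^{o(1)}$. For horizons up to $\exp(\eta^{-\beta})$ with $\beta<1$, a fixed order depending only on $\beta$ and the dimension suffices. The upper bounds assume no convexity, no bound on the mixing time, and nothing about the critical set.

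## 1 Introduction

How much must we know about a random update to know where learning ends up? Diffusion models keep its mean and covariance. Large-deviation theory keeps its whole moment generating function. Between them lies the hierarchy of moments, and one would like to know where it can be cut.

Anonymous (2027) shows that no cut works universally. For each $k$, that paper builds two SGD systems, at step size $3/4$, that share $k$ moments and disagree almost completely on a future event. It also observes that a learner can use the unresolved part of the law as a control. Its positive result bounds the discrepancy by a sum of local errors. That bound is linear in the horizon and assumes control of the derivatives of future values. On a nonconvex landscape, however, the choice among minima takes exponentially many steps in $1/\eta$, and future values vary sharply between basins.

We determine where the hierarchy can be cut on such landscapes. Our contributions are as follows.

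1. **A sharp threshold for all horizons.** Matching $(1+\epsilon)k_\eta$ moments is sufficient on every smooth landscape. Matching $(1-\epsilon)k_\eta$ is insufficient whenever there are two nondegenerate local minima. We also find the exact exponent of the discrepancy (Section 2).

2. **A fixed order for stretched-exponential horizons.** For each $\beta<1$, a single order $k(d,\beta)$ serves all smooth landscapes for $\exp(\eta^{-\beta})$ steps. This result also covers finite datasets (Section 2).

3. **The mechanism on both sides.** Local errors accumulate as though there were only $\eta^{-1+o(1)}$ steps, however long training runs (Section 3). A future-aware controller can collect that many errors with the same sign (Section 4).

The appendices contain complete proofs.

## 2 How many moments does future learning require?

**What is the learner?** Let $f\in C^\infty(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Native SGD is the chain $X_{t+1}=X_t+\eta Z_{t+1}$, where $Z_{t+1}$ has density $p(X_t,\cdot)$. We assume:

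- **(A1)** $p$ is $C^\infty$, vanishes for $|z|\ge1$, and satisfies $\int z\,p(\theta,z)\,dz=-\nabla f(\theta)$.
- **(A2)** At every $\theta$, every half-space $\{z:\langle e,z\rangle>0\}$ with $e\ne0$ has positive probability.

For example, take a smooth finite sum whose per-example gradients surround the origin, add an arbitrarily small smooth bounded perturbation, and normalize.

**Which rules share its summary?** Let $\Pi_k$ be the polynomials of degree at most $k$. A *$k$-matched rule* is a process $Y_{t+1}=Y_t+\eta Z_{t+1}$, adapted to some filtration $(\mathcal F_t)$, with $|Z_{t+1}|\le1$ and
$$\mathbb E[q(Z_{t+1})\mid\mathcal F_t]=\int q(z)\,p(Y_t,z)\,dz\qquad(q\in\Pi_k).$$
Its update laws may be discrete, and may depend arbitrarily on time and history. Its initial law is arbitrary, and we start $X$ from the same law. The *ambiguity* left by $k$ moments is
$$\Omega_k(\eta,H)=\sup_{t\le H}\ \sup_Y\ \sup_{\operatorname{Lip}(\Phi)\le1}\big|\mathbb E\Phi(Y_t)-\mathbb E\Phi(X_t)\big|,\qquad \Omega_k(\eta)=\sup_H\Omega_k(\eta,H).$$
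It bounds both the error of predicting from $k$ moments and the effect of any control that preserves them.

**Theorem 1** (Sharp resolution threshold). *Assume (A1) and (A2). Let $\eta\to0$ and $k/k_\eta\to\kappa\in(0,2]$.*

*(a) For every $f$,*
$$\Omega_k(\eta)\le\eta^{(\kappa-1)_++o(1)}.$$

*(b) If $f$ has two local minimizers with positive definite Hessian, then*
$$\Omega_k(\eta)=\eta^{(\kappa-1)_++o(1)},$$
*and $\liminf\Omega_k(\eta)>0$ when $\kappa<1$.*

Since $k!=\eta^{-\kappa+o(1)}$, the transition occurs where $k!$ passes $1/\eta$. The dimension, the landscape and the noise enter only the $o(1)$ terms. Ambiguity decreases with $k$, so all larger orders also suffice.

**When is a fixed order enough?** The need for a growing order appears only at nearly exponential horizons.

**Theorem 2** (Fixed-order sufficiency). *For $0<\beta<1$, let $k=\lceil60d\max\{8/(1-\beta),\,d+21\}\rceil$. Under (A1) and (A2), for all small $\eta$,*
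$$\Omega_k\big(\eta,\exp(\eta^{-\beta})\big)\le\eta^{0.9}.$$

At a fixed order, neither a density nor (A2) is needed.

**Corollary 1** (Finite data). *Take this $k$. Let $\mu_\theta$ be laws on the unit ball with mean $-\nabla f(\theta)$, whose moments through order $k$ are smooth in $\theta$. Suppose that at no $\theta$ does a nonzero member of $\Pi_k$ vanish $\mu_\theta$-almost surely. Then, for small $\eta$, any two rules with these conditional moments and a common initial law are within Wasserstein-1 distance $2\eta^{0.9}$ at every time $t\le\exp(\eta^{-\beta})$.*

For a smooth finite sum, the condition says that the per-example gradients never lie on one algebraic hypersurface of degree at most $k$. Theorem 1(b) has no analogue for a fixed finite dataset, because a law with $n$ atoms is determined by its moments through order $2n$.

## 3 Why does the error not grow with the horizon?

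From now on we measure lengths in units of $\eta$. The state is $x=\theta/\eta$, and steps have length at most one. The symbols $f(x)$, $\nabla f(x)$ and $p(x,z)$ denote the original functions evaluated at $\theta=\eta x$. Let $P$ be the native kernel, and let $\|\cdot\|$ be the supremum norm or the associated operator norm. Constants $c,C>0$ may change between occurrences. They do not depend on $\eta$, $k$ or the horizon, and $\eta$ is always small.

### 3.1 One update

Define
$$\operatorname{res}U(x)=2\inf_{q\in\Pi_k}\sup_{|z|\le1}|U(x+z)-q(z)|,\qquad \omega_rW(x)=\inf_{a\in\mathbb R}\int_{|z|\le r}|W(x+z)-a|\,dz .$$
At each $x$ both are seminorms. Every $k$-matched rule satisfies
$$\big|\mathbb E[U(Y_{t+1})\mid\mathcal F_t]-PU(Y_t)\big|\le\operatorname{res}U(Y_t).\tag{1}$$
This is the elementary direction of the resolution theorem of Anonymous (2027). A short stretch of native training makes the right side factorially small relative to the local oscillation.

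**Proposition 1** (Local resolution). *Let $k,M\ge1$ be integers with $n=(k+1)M+1\le\eta^{-1/10}$. For every bounded $W$,*
$$\operatorname{res}(P^nW)\le\delta_M\,\omega_{n+1}W,\qquad \delta_M=\Big(\frac{C}{k\sqrt M}\Big)^{k+1}+O(\eta^\infty).$$
*Here $O(\eta^\infty)$ is smaller than every fixed power of $\eta$, uniformly in $k$ and $M$.*

### 3.2 From one update to every horizon

A *renewal scheme with parameters $(N,T)$* is a decomposition
$$P(x,\cdot)=P_0(x,\cdot)+\sum_{i=1}^N\chi_i(x)\lambda_i,\qquad \Big\|\sum_{t\ge0}P_0^t\Big\|\le T,$$
where $P_0\ge0$, $\chi_i\ge0$, and the $\lambda_i$ are probability measures. With probability $\chi_i(x)$, the chain *renews with label $i$* and draws its next state from $\lambda_i$. The first renewal time $\sigma\ge1$ has mean at most $T$.

For a time scale $s\ge2$, put $\rho=1-1/s$ and
$$G=\sum_{t\ge0}\rho^tP^t,\qquad [u]=\big\|G|u|\big\|,\qquad \Gamma W(x)=\mathbb E_x|W(X_1)-W(x)|.$$
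Note that $\|u\|\le[u]\le s\|u\|$ and $[Pu]\le[u]$.

**Proposition 2** (Horizon-free accumulation). *Fix a renewal scheme, a set $S$, and $N_*\ge1$. Suppose that, from every start, the number of visits to $S$ before $\sigma$ exceeds $N_*$ with probability at most $s^{-5}$. Then every bounded $u$ satisfies*
$$[\mathbf 1_S\,\Gamma(Gu)]\le CNN_*[u].$$

This treats discounted values. To treat a fixed horizon, we must also know how much the future value changes with the time remaining. Put
$$a_t=\|(I-P)P^t\|,\qquad b_t=a_t+(t+2)\|(I-P)^2P^t\|.$$

**Proposition 3** (Bounded variation in time). *For a renewal scheme with $N\ge2$, and $t_*=(4NT)^{12}$,*
$$\sup_{t\ge t_*}t\,a_t+\sum_{t\ge t_*}b_t\le CN^{14}.$$

### 3.3 Where gradient descent enters

The sharp constant comes from separating flat and steep regions. Where the gradient is small, the chain explores a large ball cheaply. We can then take $M$ large in Proposition 1, and the error is negligible. Elsewhere we take $M=1$ and pay about $1/k!$ per step. A gradient system takes few such steps.

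**Proposition 4** (Few steep steps). *Let $C\le r\le\eta^{-1/20}$, $S_r=\{|\nabla f|\ge1/(2r)\}$ and $T_r=\lceil\exp(r^{-7}/\eta)\rceil$. For every $x$ and every integer $j\ge1$,*
$$\mathbb P_x\big(\#\{t\le T_r:X_t\in S_r\}>Cjr^2/\eta\big)\le T_r^{-j}.$$

When $r$ is polylogarithmic in $1/\eta$, there is a scheme with polylogarithmically many labels that renews long before $T_r$. Hence $NN_*=\eta^{-1+o(1)}$ in Proposition 2. Appendix D transfers these estimates from the native chain to arbitrary matched rules and proves the upper bounds.

## 4 From missing moments to control

Can a controller collect the whole error $1/(\eta\,k!)$? It can do so without changing the probability of any update by more than a factor of two.

**Proposition 5** (Future-aware control). *Suppose that $f$ has two local minimizers with positive definite Hessian, and let $2\le k\le\log(1/\eta)$. Then*
$$\Omega_k(\eta)\ge c\min\{1,\ \eta^{-1}(Ck)^{-k-2}\}.$$
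*A time-homogeneous Markov rule with density between $p/2$ and $3p/2$ achieves this bound.*

The value of escaping a well grows exponentially on the way out. No polynomial of degree $k$ can follow such growth over a distance much larger than $k$. The controller therefore finds about $1/(\eta k)$ opportunities along an escape path, each worth a relative change of about $1/k!$. These changes multiply. Appendix E gives the construction. Proposition 5 and Theorem 1(a) together imply Theorem 1(b).

## 5 Related work

Anonymous (2027) is the closest work. It introduces the ambiguity and control questions studied here, and our argument starts from its one-step and telescoping bounds. Those bounds belong to the tradition of weak approximation (Talay & Tubaro, 1990; Li et al., 2019).

Time-uniform diffusion approximations of SGD are known under strong convexity assumptions (Feng et al., 2020; Li & Wang, 2022). Nonconvex comparisons based on mixing (Raginsky et al., 2017; Cheng et al., 2020) have constants exponential in the inverse temperature, which here is $1/\eta$. Recent Gaussian approximations describe stationary fluctuations around equilibria (Seo, 2026; Li & Wu, 2026). Azizian et al. (2024; 2025) use large deviations to describe long-run weights and hitting times, up to factors $e^{\epsilon/\eta}$. Comparing laws at all horizons requires factors $1+o(1)$. We know of no earlier result that identifies a sufficient moment order for this purpose.

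For finite chains, small relative changes of the transition probabilities cause small relative changes of the stationary law, whatever the mixing time (O'Cinneide, 1993; Thiede et al., 2015). That principle motivates Proposition 2. It does not apply directly, because our matched rules are adaptive and may be singular with respect to $P$.

Several tools are borrowed. Renewal schemes use the splitting of Nummelin (1978). Proposition 2 uses a discrete Tanaka argument, and resembles the weight bound for regular branching programs of Braverman et al. (2014). Proposition 3 combines the polygon argument of Dmitriev & Dynkin (1946) with the contour estimate for Ritt operators (Nagy & Zemánek, 1999). Proposition 4 uses the quantitative Sard theorem of Yomdin (1983).

## 6 Conclusion: the step size sets the resolution

For small-step SGD, about $\log(1/\eta)/\log\log(1/\eta)$ moments answer every Lipschitz question about every future iterate. On a landscape with two nondegenerate minima, asymptotically fewer moments leave room for control. That control has a constant effect only at nearly exponential horizons.

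The results concern bounded updates on a compact parameter space, with the dimension fixed as $\eta\to0$. We have not optimized $k(d,\beta)$, and we do not know whether it must depend on $d$.

## Appendix A. Local estimates

Let $z_x$ maximize $p_x=p(x,\cdot)$. By smoothness and compactness, there are $c_0,c_1\in(0,1/4)$ such that
$$\begin{aligned}&p(x',z)\ge c_0\quad\text{if }|x'-x|\le2\text{ and }|z-z_x|\le c_1,\\ &p(x,z)\ge c_0\ \Longrightarrow\ p(x,\cdot)\ge c_0/2\text{ on }B(z,2c_1).\end{aligned}\tag{2}$$
The covariances $\Sigma_x$ of $p_x$ are uniformly positive definite.

**Lemma A** (Reachability).

*(i) There is $n_0$ such that $P^n(x,dy)\ge c\,dy$ on $B(x,2)$ for $n=n_0$ and $n=n_0+1$. For every integer $r\ge1$, $P^{n_0r}(x,dy)\ge e^{-Cr}dy$ on $B(x,r)$.*

*(ii) If $C\le r\le\eta^{-1/(d+5)}$ is an integer and $|\nabla f(x)|\le1/r$, then $P^{r^2}(x,dy)\ge cr^{-d}dy$ on $B(x,r)$.*

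*(iii) For $1\le\ell\le1/(4\eta)$, there is a renewal scheme with $2\le N\le C(\eta\ell)^{-d}$, $T\le e^{C\ell}$ and $P_0\ge P/2$.*

*Proof.* Within $n$ steps of $x$, the update density differs from $p_x$ by at most $C\eta n$. Replacing one step at a time shows that the density of $X_n-x$ is uniformly within $C\eta n^2$ of $p_x^{*n}$.

The local limit theorem says that $n^{d/2}p_x^{*n}(-n\nabla f(x)+\sqrt n\,y)$ converges uniformly in $y$ to the $N(0,\Sigma_x)$ density. Its proof by Fourier inversion is uniform in $x$, because $|\hat p_x(\xi)|\le(1+c|\xi|^2)^{-1}$.

(i) By (A2), the Laplace transform of $p(\theta,\cdot)$ is coercive. Tilting at its minimizer gives a density with mean zero. The local limit theorem for that density shows that $p(\theta,\cdot)^{*n}>0$ on the closed ball $B(0,2)$ for all $n\ge n(\theta)$. For $n(\theta)\le n<2n(\theta)$ this persists in a neighborhood of $\theta$, and convolution extends it there to all larger $n$. Compactness and the replacement bound give $n_0$. For the second claim, pass through $r-1$ balls of radius $1/2$ whose centers are equally spaced between $x$ and $y$.

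(ii) Use the local limit theorem with $n=r^2$. The replacement error is $C\eta r^4\le Cr^{-d-1}$.

(iii) Take a maximal $\ell$-separated set $\{x_i\}$. Let $\chi_i=c\mathbf 1_{B(x_i,c_1/2)}$, and let $\lambda_i$ be uniform on $B(x_i+z_{x_i},c_1/2)$. For small $c$, (2) gives $P_0\ge P/2$. By (i), from any start the chain renews within $C\ell$ steps with probability at least $e^{-C\ell}$. ∎

**Proof of Proposition 1.** Since $p_x\ge0$ has bounded Hessian, $|\nabla p_x|^2\le Cp_x$. Its Fisher information is therefore bounded. The score of a sum of $M$ independent copies is a conditional expectation of their average score, so the information of the sum is at most $C/M$. By Cauchy–Schwarz,
$$\|\nabla p_x^{*M}\|_{L^1}\le C/\sqrt M.\tag{3}$$

Fix $x_0$ and an integer $m\ge2$. Let $\bar P$ be the kernel with the frozen density $p_{x_0}$. Let $e(x,z)$ be the Taylor polynomial in $x$, of degree $m-1$ at $x_0$, of $p(x,z)-p(x_0,z)$. Put $KW(x)=\int e(x,z)W(x+z)\,dz$. On $B(x_0,n)$,
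$$|\partial_x^\alpha\partial_z^{\alpha'}e|\le C_m\eta^{(1+|\alpha|)/2}\qquad\text{for all }\alpha\text{ and all }|\alpha'|\le1.$$

Use the norms $\|W\|_{j,a}=\max_{|\alpha|\le j}M^{|\alpha|/2}\sup_{B(x_0,a)}|\partial^\alpha W|$. We have
$$\partial_iKW(x)=\int(\partial_{x_i}-\partial_{z_i})e(x,z)\,W(x+z)\,dz.$$
Leibniz's rule then gives, for $j\le k$ and $a+1\le n$,
$$\|KW\|_{j+1,a}\le C_m\sqrt{\eta M}\,\big(1+\sqrt{\eta M}\big)^j\|W\|_{j,a+1}\le M^{-1}\|W\|_{j,a+1}.$$
Also $\|\bar PW\|_{j,a}\le\|W\|_{j,a+1}$ for every $j$.

Expand $(\bar P+K)^M$. The term $\bar P^M$ gains one derivative by (3). Every other term gains one from a factor $K$, and their norms sum to at most $(1+1/M)^M-1\le2$. Hence
$$\|(\bar P+K)^MW\|_{j+1,a}\le C\|W\|_{j,a+M},$$
with $C$ independent of $m$. Iterate this $k+1$ times and apply Taylor's theorem. On $B(x_0,1)$, the function $(\bar P+K)^{n-1}W$ is then within $(C/(k\sqrt M))^{k+1}\|W\|_{0,n}$ of $\Pi_k$. It differs there from $P^{n-1}W$ by at most $C_mn(\eta n)^m\|W\|_{0,n}$, and $m$ is arbitrary.

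Finally, replace $W$ by $P(W-a)$ for a constant $a$. Use $\|P(W-a)\|_{0,n}\le C\int_{B(x_0,n+1)}|W-a|$ and minimize over $a$. ∎

## Appendix B. Renewal estimates

**Proof of Proposition 2.** Start at $x$ and kill the chain with probability $1/s$ before each move. Let $\zeta$ be the killing time, so that $\mathbb P(\zeta>t)=\rho^t$. Put $W=Gu$, and set $W=0$ after killing.

Let $0=\sigma_0\le\sigma_1\le\cdots$ be the renewal times, capped at $\zeta$. Set $w_0=W(x)$. For $m\ge1$, set $w_m=\lambda_i(W)$ if $\sigma_m<\zeta$ has label $i$, and $w_m=0$ if $\sigma_m=\zeta$. Define
$$U_m=\sum_{\sigma_m\le t<\sigma_{m+1}}|u(X_t)|,\qquad D_m=|w_{m+1}-w_m|+U_m.$$
Then $\mathbb E\sum_m U_m\le[u]$ and $|w_m|\le[u]$. On $\{\sigma_m\le t<\sigma_{m+1}\}$,
$$W(X_t)=\mathbb E\Big[w_{m+1}+\sum_{t\le t'<\sigma_{m+1}}u(X_{t'})\,\Big|\,\mathcal F_t\Big].\tag{4}$$

Let $\mathcal G_m$ record the history up to the $m$th renewal, including its label but not the newly drawn state. By (4), $|\mathbb E[w_{m+1}\mid\mathcal G_m]-w_m|\le\mathbb E[U_m\mid\mathcal G_m]$. For every real $w$ it follows that
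$$\mathbb E\big[|w_{m+1}-w|-|w_m-w|+U_m\mid\mathcal G_m\big]\ge\mathbf 1_{\{w_m=w\}}\,\mathbb E\big[|w_{m+1}-w_m|\mid\mathcal G_m\big].$$
This is immediate when $w_m=w$, and follows from Jensen's inequality otherwise. Summed over $m$, the expectation of the left side is at most $|w|+[u]$. Before killing, $w_m$ takes at most $N+1$ values. Summing over these values gives
$$\mathbb E\sum_mD_m\le(2N+3)[u].\tag{5}$$

On $\{\sigma_m\le t<\sigma_{m+1}\}$, (4) also gives
$$|W(X_t)-w_m|\le\mathbb E[D_m\mid\mathcal F_t],\qquad |W(X_{t+1})-w_m|\le\mathbb E[D_m+D_{m+1}\mid\mathcal F_{t+1}].$$
Let $n_m$ count the visits to $S$ in $[\sigma_m,\sigma_{m+1})$. Summing over these visits,
$$\rho\,G(\mathbf 1_S\Gamma W)(x)\le\mathbb E\sum_mn_m(2D_m+D_{m+1}).$$
By (5), the event that all $n_m\le N_*$ contributes at most $3N_*(2N+3)[u]$. Its complement has probability at most $s^{-5}\,\mathbb E\zeta=s^{-4}$. The sum never exceeds $9\zeta^2[u]$, and $\mathbb E\zeta^4\le Cs^4$. By Cauchy–Schwarz, the complement contributes at most $C[u]$. ∎

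**Proof of Proposition 3.**

*Step 1: the resolvent away from 1.* Let $z=e^{i\varphi}$ with $0<|\varphi|\le\pi$. By Lemma A(i), $P^{n_0}$ and $P^{n_0+1}$ both dominate $c$ times the same Markov kernel. Hence $\|(zP)^{n_0}+(zP)^{n_0+1}\|\le2-c\varphi^2$. The operator $2I-(zP)^{n_0}-(zP)^{n_0+1}$ is therefore invertible. It equals $I-zP$ times a fixed polynomial in $zP$, so
$$\|(I-zP)^{-1}\|\le C/\varphi^2.$$

*Step 2: the resolvent near 1.* Let $|z|\le1$, $z\ne1$, $\|g\|\le1$ and $u=(1-z)(I-zP)^{-1}g$. Iterate $u=(1-z)g+zPu$ up to the first renewal. If $h_i(x)$ is the probability that its label is $i$, then
$$\Big\|u-\sum_ih_i\,\lambda_i(u)\Big\|\le|1-z|\,T\,(1+\|u\|).\tag{6}$$

Take $z=e^{i\varphi}$ and $F(\vartheta)=\sup_x\operatorname{Re}(e^{i\vartheta}u(x))$. This function has maximum $\|u\|$ and is $\|u\|$-Lipschitz. The equation for $u$ gives $F(\vartheta+\varphi)\ge F(\vartheta)-|\varphi|$. Going once around the circle from a maximizer, we find that everywhere
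$$F\ge\|u\|-2\pi-|\varphi|\,\|u\|.$$
Some direction makes an angle of at least $\pi/N$ with every nonzero $\lambda_i(u)$. In that direction, (6) gives
$$F\le(1-2/N^2)\|u\|+|\varphi|\,T\,(1+\|u\|).$$
Thus $\|u\|\le8N^2$ whenever $|\varphi|\le\varphi_0:=1/(2TN^2)$.

*Step 3: a contour.* Steps 1 and 2 give $\|(e^{i\varphi}-P)^{-1}\|\le1/\varrho(\varphi)$, where $\varrho(\varphi)=c\min\{|\varphi|/N^2,\varphi_0^2\}$. For $|z|>1$ we also have $\|(z-P)^{-1}\|\le1/(|z|-1)$. Together with a Neumann series, these bound the resolvent by $2/\varrho(\varphi)$ at every $z$ with argument $\varphi\neq0$ and $|z|\ge1-\varrho(\varphi)/2$. In this region, $(1-z)(z-P)^{-1}$ stays bounded near $1$.

We may therefore move the contour in
$$(I-P)P^t=\frac1{2\pi i}\oint z^t(1-z)(z-P)^{-1}dz$$
to the curve $|z|=1-\varrho(\varphi)/2$. With $s_0=\lceil\varphi_0^{-6}\rceil$, this gives
$$a_t\le C\big(N^4/t+\varphi_0^{-2}e^{-ct\varphi_0^2}\big)\le CN^4/t\qquad(t\ge s_0).\tag{7}$$

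*Step 4: summing over scales.* Let $\bar G_s=(1-\rho)(I-\rho P)^{-1}$, with $\rho=1-1/s$, and let $\rho'=1-1/(2s)$. Then
$$(I-\rho P)(I-\rho'P)(\bar G_s-\bar G_{2s})=\frac{I-P}{2s}.$$
Multiply by $P^{2s}$ and use (7). Since $a_t$ is nonincreasing, for integers $s\ge s_0$ we get
$$\sum_{2s\le t<4s}a_t\le2s\,a_{2s}\le CN^8\|\bar G_s-\bar G_{2s}\|.\tag{8}$$

By (6), $\bar G_s$ is within $2T/s$ of $\sum_ih_i\,\lambda_i\bar G_s$. Put $G_0(\rho)=(I-\rho P_0)^{-1}$. Count time zero as a renewal with label $i$, and decompose at the last renewal:
$$\lambda_i\bar G_s=\sum_l\frac{q_{il}(\rho)}{m_l(\rho)}\,\lambda_lG_0(\rho).$$
Here $q_{il}$ is the generating function of the time from label $i$ to label $l$, with $q_{ii}=1$. Also $m_l(\rho)=\mathbb E\sum_{t<\tau_l}\rho^t$, where $\tau_l$ is the return time of label $l$.

The measure $\lambda_lG_0(\rho)$ has mass $v_l(\rho)\in[1,m_l(\rho)]$. For $s\ge s_0$ we have $\|G_0(1)-G_0(\rho)\|\le T^2/s\le1$, so $v_l(1)\le2m_l(\rho)$. Each summand is thus a product of three factors that are monotone in $\rho$:

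- the number $q_{il}(\rho)\in[0,1]$;
- the number $v_l(1)/m_l(\rho)\in[0,2]$;
- the positive measure $\lambda_lG_0(\rho)/v_l(1)$, of mass at most one.

Its variation over $s\ge s_0$, in total variation norm, is at most $6$. Hence $\sum_{j\ge0}\|\bar G_{2^js_0}-\bar G_{2^{j+1}s_0}\|\le CN^2$, and (8) gives $\sum_{t\ge2s_0}a_t\le CN^{10}$. Conclude using $\|(I-P)^2P^t\|\le a_{\lfloor t/2\rfloor}^2$, (7), and $t_*\ge4s_0$. ∎

## Appendix C. Steep steps

For every law on the unit ball with mean $-\nabla f(x)$, Taylor's theorem and Hoeffding's lemma give
$$\mathbb E\,e^{(f(x+Z)-f(x))/\eta}\le e^{-|\nabla f(x)|^2/2+C\eta}.\tag{9}$$
One step changes $f$ by at most $\eta$. Optional stopping therefore gives the following *crossing bound*. Suppose that $|\nabla f|^2\ge2C\eta$ on a band $\{a\le f\le a+g\}$. A chain that has just entered the band from below leaves it through the top with probability at most $e^{1-g/\eta}$.

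We also use the quantitative Sard theorem (Yomdin, 1983; Yomdin & Comte, 2004, Theorem 9.2) in the following form. *If $f\in C^{2d}(\mathbb T^d)$ and $0<\epsilon<1$, then the set $\{f(\theta):|\nabla f(\theta)|\le\epsilon\}$ can be covered by $C\epsilon^{-1/2}$ intervals of length $\epsilon$.*

**Proof of Proposition 4.** Start at $x\in S_r$. For $n=\lfloor c/(r\eta)\rfloor$ steps the chain stays where $|\nabla f|\ge1/(4r)$. Put $\Delta=\eta n/(192r^2)\asymp r^{-3}$. By (9), $\mathbb E\,e^{(f(X_n)-f(x))/\eta}\le e^{-3\Delta/\eta}$. So $f(X_n)<f(x)-2\Delta$, except with probability $e^{-\Delta/\eta}$.

Apply the Sard bound with $\epsilon$ a small multiple of $\Delta^2$. The interval $[f(x)-2\Delta,f(x)-\Delta]$ then contains a subinterval of length $c\Delta^2$ on whose preimage $|\nabla f|\ge cr^{-6}\gg\sqrt\eta$. The crossing bound and a union bound over entrance times give, for large $r$,
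$$\mathbb P_x\big(f(X_t)>f(x)-\Delta\text{ for some }n\le t\le T_r\big)\le e^{-\Delta/\eta}+T_re^{1-c\Delta^2/\eta}\le T_r^{-2}.$$

Now start anywhere. Let $t_1$ be the first visit to $S_r$, and let $t_{i+1}$ be the first visit at or after $t_i+n$. Put $J=\lfloor(\max f-\min f)/\Delta\rfloor+1$. The objective cannot fall by $\Delta$ on $J$ consecutive occasions. Hence $\mathbb P(t_{J+1}\le T_r)\le JT_r^{-2}\le T_r^{-1}$. The strong Markov property gives $\mathbb P(t_{jJ+1}\le T_r)\le T_r^{-j}$. Outside this event there are at most $jJn\le Cjr^2/\eta$ visits. ∎

## Appendix D. The upper bounds

### D.1 Reductions

Let $\Phi$ be 1-Lipschitz in the original units, and subtract a constant so that $\|\Phi\|\le C$. Put $V_t=P^t\Phi$.

By Lemma A(i), some $P^n$ with $n\le C/\eta$ dominates $e^{-C/\eta}$ times the uniform law. So there is $H_0\le e^{C/\eta}$ such that $V_{H_0}$ has oscillation at most $\eta^2$. A time shift of a matched rule is again matched. Considering only the last $H_0$ steps gives $\Omega_k(\eta)\le\Omega_k(\eta,H_0)+\eta^2$. We may thus assume $H\le H_0$. We use only scales $2\le s\le H+2$.

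For an integer $M$ chosen below, put
$$n_1=k+2,\qquad n_2=(k+1)M+1,\qquad r_1=2n_1+1,\qquad r=2n_2+1,$$
and let $A=\{|\nabla f|>1/r\}$. In both applications $r\to\infty$ and $r\le\eta^{-1/(d+20)}$. Since $\|\Phi-P^{n_2}\Phi\|\le\eta n_2$, telescoping (1) gives
$$|\mathbb E\Phi(Y_H)-\mathbb E\Phi(X_H)|\le2\eta n_2+\sum_{t<H}\mathbb E\operatorname{res}(P^{n_2}V_t)(Y_{H-1-t}).\tag{10}$$

We use two schemes from Lemma A(iii).

*The fine scheme* has $\ell=1$, $N\le C\eta^{-d}$ and $T\le C$. Since $\sigma$ has an exponential tail, Proposition 2 applies to the whole space with $N_*=\eta^{-2}$.

*The coarse scheme* has $\ell=r^{-8}/\eta$, $N\le Cr^{8d}$ and $T\le\exp(Cr^{-8}/\eta)$. Thus $(4NT)^{12}\le T_r$ and $\mathbb P_x(\sigma>T_r)\le2^{-\lfloor T_r/\lceil2T\rceil\rfloor}$. Take $j=r^8$ in Proposition 4. There are then at most $N_*=Cr^{10}/\eta$ visits to $S_r$ before $\sigma$, except with probability $2e^{-r/\eta}\le s^{-5}$.

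Lemma A bounds local oscillations by increments. For $x\in A$ the chain stays in $S_r$ for $n_0r_1$ steps, so
$$\omega_{r_1}W(x)\le e^{Ck}\,\mathbb E_x|W(X_{n_0r_1})-W(x)|\le e^{Ck}\sum_{t<n_0r_1}P^t(\mathbf 1_{S_r}\Gamma W)(x).$$
For $x\notin A$, Lemma A(ii) gives in the same way $\omega_rW(x)\le Cr^d\sum_{t<r^2}P^t\Gamma W(x)$. Proposition 2 now yields
$$[\mathbf 1_A\,\omega_{r_1}Gu]\le e^{Ck}r^{8d+10}\eta^{-1}[u],\qquad[\mathbf 1_{A^c}\,\omega_rGu]\le C\eta^{-d-3}[u].\tag{11}$$
Proposition 4, applied to successive windows of length $T_r$, yields
$$[\mathbf 1_A]\le Cr^2/\eta\qquad(s\le T_r+2).\tag{12}$$
Finally, put $B(t_0)=1+Ha_H+\sum_{t\ge t_0}b_t$. Proposition 3 for the two schemes, with the trivial bound $b_t\le C(t+1)$, gives
$$B(0)\le C\eta^{-24d},\qquad B(T_r)\le Cr^{112d}\quad\text{if }H>T_r.\tag{13}$$

### D.2 From the native chain to a controlled chain

**Lemma B** (Transfer). *Fix $n$. Suppose that for every $2\le s\le H+2$ and every bounded $u\ge0$, there is a bounded $u'\ge0$ with*
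$$\operatorname{res}(P^nGu)\le P^nu',\qquad[u']\le[u]/2.$$
*Then every $k$-matched rule has the following properties.*

*(i) At these scales, $\mathbb E\sum_t\rho^tP^nu(Y_t)\le2[u]$ for all bounded $u\ge0$. In particular, the undiscounted sum over at most $s-1$ consecutive times has expectation at most $2e[u]$.*

*(ii) Let $W\mapsto\mathcal EW(x)$ be a seminorm for each $x$, with $[\mathcal EGu]\le\epsilon[u]$ for all bounded $u$ at these scales. Then, for $t_0<H$,*
$$\sum_{t_0\le t<H}\mathbb E\,P^n\mathcal EV_t(Y_{H-1-t})\le C\epsilon\,B(t_0).$$

*Proof.* (i) Let $\Lambda$ be the best constant in place of $2$. It is finite, since $\Lambda\le s$. The function $U=P^nGu$ satisfies $0\le U\le[u]$ and $U=P^nu+\rho PU$. By (1) and telescoping,
$$\mathbb E\sum_t\rho^tP^nu(Y_t)\le\mathbb EU(Y_0)+\mathbb E\sum_t\rho^tP^nu'(Y_t)\le(1+\Lambda/2)[u].$$
Hence $\Lambda\le2$. For the undiscounted bound, shift time and use $\rho^{s-1}\ge1/e$.

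(ii) Every bounded $W$ equals $Gu$ with $u=(I-\rho P)W$, and $[u]\le\|W\|+s\|(I-P)W\|$. By (i), the sum of $\mathbb E\,P^n\mathcal EW(Y_t)$ over at most $s-1$ consecutive times is at most
$$2e\epsilon\big(\|W\|+s\|(I-P)W\|\big).$$
Write $V_t=V_H+\sum_{j=t}^{H-1}(I-P)V_j$ and use subadditivity of $\mathcal E$. The term $V_H$ occurs at no more than $H$ consecutive times, and contributes at most $C\epsilon(1+Ha_H)$. The $j$th term occurs at no more than $j+1$ consecutive times, and contributes at most $C\epsilon b_j$. ∎

In both proofs below, $\mathcal E_2W=\delta_M\mathbf 1_{A^c}\,\omega_rW$ and $\delta_M\le C\eta^{30d}$. Once Lemma B applies, (11) and (13) bound the total contribution of $\mathcal E_2$ to (10) by
$$C\delta_M\,\eta^{-d-3}\,\eta^{-24d}\le C\eta^2.\tag{14}$$

### D.3 Proof of Theorem 1(a)

The claim is trivial for $\kappa\le1$, so let $\kappa>1$. Take $M=\lceil\log^{60d}(1/\eta)\rceil$. Then
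$$\delta_M\le\eta^{30d},\qquad\delta_1\le\eta^{\kappa+o(1)},\qquad e^{Ck}r^C=\eta^{-o(1)}.$$
Define $\mathcal E_1W=\delta_1\mathbf 1_A\,\omega_{r_1}(P^{n_2-n_1}W)$. By (11), and because $P$ commutes with $G$,
$$[\mathcal E_1Gu]\le\eta^{\kappa-1+o(1)}[u].$$

Let $y\in B(x,n_1)$. Proposition 1, used once with $1$ and once with $M$, bounds $\operatorname{res}(P^{n_2}W)(x)$ by each of $\delta_1\omega_{r_1}(P^{n_2-n_1}W)(y)$ and $\delta_M\omega_rW(y)$. Use the first bound if $y\in A$ and the second otherwise. Averaging over $y\sim P^{n_1}(x,\cdot)$ gives
$$\operatorname{res}(P^{n_2}W)\le P^{n_1}(\mathcal E_1W+\mathcal E_2W).\tag{15}$$

We check the hypothesis of Lemma B with $n=n_1$. For $v\ge0$, the same averaging and Lemma A(i) give
$$\operatorname{res}(P^{n_1}v)\le\delta_1P^{n_1}\omega_{r_1}v\le\delta_1e^{Ck}P^{n_1}P^{n_0r_1}v.$$
Apply this bound and (15) to the terms of
$$P^{n_1}Gu=\sum_{t<n_2-n_1}\rho^tP^{n_1}P^tu+\rho^{n_2-n_1}P^{n_2}Gu.$$
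We obtain $\operatorname{res}(P^{n_1}Gu)\le P^{n_1}u'$, where
$$u'=\delta_1e^{Ck}\sum_{t<n_2}P^{n_0r_1+t}u+\mathcal E_1Gu+\mathcal E_2Gu.$$
Thus $[u']\le\eta^{\kappa-1+o(1)}[u]\le[u]/2$, as required.

Now insert (15) into (10). There are three groups of terms.

- The $\mathcal E_2$ terms contribute at most $C\eta^2$, by (14).
- The $\mathcal E_1$ terms with $t\ge T_r$ contribute at most $\eta^{\kappa-1+o(1)}$, by Lemma B(ii) and (13).
- For $t<T_r$, use $\mathcal E_1V_t\le C\delta_1r_1^d\mathbf 1_A$. By Lemma B(i) and (12), these terms also contribute at most $\eta^{\kappa-1+o(1)}$.

Since $\eta n_2=\eta^{1-o(1)}$ and $\kappa\le2$, the bound follows. ∎

### D.4 Proofs of Theorem 2 and Corollary 1

Here $k$ is fixed, and constants may depend on it. Put $\alpha=\min\{(1-\beta)/8,\,1/(d+21)\}$ and $M=\lfloor\eta^{-\alpha}\rfloor$. Then $\delta_M\le C\eta^{30d}$ and $r\asymp\eta^{-\alpha}$. Since $1-7\alpha>\beta$, we have $H\le\exp(\eta^{-\beta})\le T_r$.

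Averaging Proposition 1 over $y\sim P^{n_2}(x,\cdot)$ gives
$$\operatorname{res}(P^{n_2}W)\le P^{n_2}(\delta_M\omega_rW)\le P^{n_2}\big(\mathcal E_2W+C\delta_Mr^d\|W\|\mathbf 1_A\big).$$
By (11), (12) and $\|Gu\|\le[u]$, Lemma B applies with $n=n_2$. In (10), the $\mathcal E_2$ terms contribute at most $C\eta^2$. By Lemma B(i) and (12), the other terms contribute at most $C\delta_Mr^{d+2}/\eta\le C\eta^2$. Adding $2\eta n_2$, the total is at most $C\eta^{1-\alpha}\le\eta^{0.9}$. This proves Theorem 2.

For the corollary, consider the convex set of moment vectors, of orders $1$ through $k$, of laws on the unit ball. The moment vector of $\mu_\theta$ lies in its interior. Otherwise a supporting hyperplane would give a nonzero member of $\Pi_k$ that is nonnegative on the ball and has zero integral under $\mu_\theta$.

For a minimal exponential family with bounded sufficient statistic, the mean map is a smooth diffeomorphism onto the interior of the convex support (Brown, 1986, Theorem 3.6, with the inverse function theorem). Let $\psi$ be smooth, positive on the open unit ball, and zero elsewhere. There are then $q_\theta\in\Pi_k$, smooth in $\theta$, such that $p(\theta,z)=\psi(z)e^{q_\theta(z)}$ is a probability density with the moments of $\mu_\theta$. It satisfies (A1) and (A2). Apply Theorem 2 to each of the two rules. ∎

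## Appendix E. Proof of Proposition 5

**The observable.** Choose $R$ so that, in the original units, the balls of radius $4R$ around the two minimizers are disjoint and $f$ is strongly convex on each. By Appendix D.1, the native chain converges to a stationary law $\pi$. One of the two balls of radius $2R$ has $\pi$-mass at most $1/2$. Call its center $x_0$, and put
$$D(a)=\{x:\eta|x-x_0|<a\},\qquad\Phi(x)=\min\{1,(\eta|x-x_0|/R-1)_+\}.$$
Then $R\Phi$ is 1-Lipschitz in the original units, and $\pi(\Phi)\ge1/2$.

Use the construction of Lemma A(iii) with a single label at $x_0$, and start from its law $\lambda$. The discounted value $v(\rho)=(1-\rho)\sum_t\rho^t\,\mathbb E\Phi(X_t)$ is continuous. It is at most $\rho^{R/\eta-2}$, and it tends to $\pi(\Phi)$ as $\rho\to1$. Choose $\rho\in[1/2,1)$ with $v(\rho)=1/3$. Define
$$h(x)=\mathbb E_x\sum_{t<\sigma}\rho^t\Phi(X_t),\qquad Q_1=\lambda(h),\qquad Q_0=\mathbb E_\lambda\sum_{t<\sigma}\rho^t(1-\Phi(X_t)).$$
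Renewal gives $v=Q_1/(Q_0+Q_1)$, so $Q_0=2Q_1\ge1$.

We have $h\ge\rho P_0h\ge Ph/4$ everywhere, and $h\le Ph$ on $D(R)$. Since $p$ is bounded, Lemma A(i) gives the Harnack inequality
$$h(y)\le C\int_{B(y,1)}h\le e^{C(1+|x-y|)}h(x)\qquad(y\in D(R)).\tag{16}$$

**The controller.** Let $R'<R/4$ be a constant chosen below. Outside $D(3R/4)\setminus D(R'/2)$, use the native law. Inside this annulus, consider pairs $(z,e)$ with $p(x,z)\ge c_0$ and $|e|\le c_1/(k+1)$, and the signed measures
$$\pm\,c\,2^{-k}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\operatorname{Unif}B(z+ie,c_1).$$
They annihilate $\Pi_k$. By (2), for small $c$ their densities are at most $p/2$ in absolute value. Add to $p_x$ the one that minimizes the expectation of $h$ at the next state.

Let $\bar h(w)$ be the average of $h$ on $B(w,c_1)$, and let $\Delta_e$ be the forward difference with step $e$. The decrease in expectation is
$$g(x)=c\,2^{-k}\max_{z,e}\big|\Delta_e^{k+1}\bar h(x+z)\big|.$$
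The function $\bar h$ is continuous and the set of admissible triples $(x,z,e)$ is compact, so the choice can be made measurably. The resulting chain $Y$ is $k$-matched and has the same renewal mechanism. The process $\rho^th(Y_t)\mathbf 1_{\{t<\sigma\}}$ is a supermartingale. Moreover $h$ bounds the expected discounted reward that $Y$ collects before $\sigma$.

**Time in the well.** Put $y=x-x_0$. On $D(3R)$ we have $\langle y,\mathbb EZ\rangle\le0$ and $\mathbb EZZ^\top\succeq cI$. For large constants $m$ and $r_0$, Taylor's theorem therefore gives
$$\mathbb E|y+Z|^{-m}\ge|y|^{-m}+|y|^{-m-2}\qquad(r_0\le|y|\le3R/\eta).$$
So $\max\{|y|^{-m},(3R/\eta)^{-m}\}$ is a bounded submartingale until the chain enters $B(x_0,r_0)$. The expected time in $D(2R)$ before that entrance is at most $C\eta^{-m-2}$. From $B(x_0,r_0)$, renewal occurs within $C$ steps with probability at least $c$. Hence, for both chains and every start,
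$$\mathbb E\,\#\{t<\sigma:\text{the state at time }t\text{ is in }D(2R)\}\le\eta^{-C}.\tag{17}$$
In particular $Q_1\le\eta^{-C}$, and (16) gives $h(y)\le\eta^{-C}e^{C|y-x_0|}$ on $D(R)$.

To leave $D(a)$, for fixed $a\le R/2$, a chain must cross a band of fixed height inside the well. By the crossing bound and (17), for both chains,
$$\mathbb P_\lambda(\text{leave }D(a)\text{ before }\sigma)\le e^{-2\gamma(a)/\eta},\tag{18}$$
where $\gamma(a)>0$ does not depend on $R'$. Put $\gamma=\gamma(R/2)$. Choose $R'$ so small that $h\le e^{\gamma/(2\eta)}$ on $D(2R')$.

Let $\mathcal A=D(R/2)\setminus D(R')$. By (9), the probability of staying in $\mathcal A$ for $j$ steps is at most $e^{C/\eta-cj}$. By (17), we can therefore fix $C_2$ such that
$$\mathbb P\big(Y\text{ spends more than }C_2/\eta\text{ consecutive steps in }\mathcal A\text{ before }\sigma\big)\cdot\sup_{D(R)}h\le e^{-1/\eta}.\tag{19}$$

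**Exponential growth creates a gain.** Put $\epsilon=\gamma/(8C_2)$ and $n=C_3k$, where $C_3$ is a large integer. Call $x\in\mathcal A$ *rising* if $h(y)>e^{\epsilon n}h(x)$ for some $y\in B(x,n)$. Let $n'=n_0(n+2)+1$. We claim that at every rising point
$$\mathbb E_x\big[\rho^{n'}h(Y_{n'})\big]\le(1-\delta)h(x),\qquad\delta=(Ck)^{-k-1}.\tag{20}$$

Fix an integer $b$ with $C/b\le\epsilon/2$, where $C$ is the constant in the exponent of (16). Let $J$ be a multiple of $kb$ with $n(k+1)/c_1\le J\le Ck^2$. Put $e=(y-x)/J$ and $F(j)=\bar h(x+je)$. Let $q$ be the polynomial of degree at most $k$ that interpolates $F$ at $0,\dots,k$. Newton's formula gives
$$\max_{0\le j\le J}|F(j)-q(j)|\le E:=\binom J{k+1}\max_{0\le j\le J}|\Delta^{k+1}F(j)|.$$

By (16), $F(J)\ge ce^{\epsilon n}h(x)$, while $F\le Ce^{\epsilon n/2}h(x)$ at the nodes $iJ/(kb)$, $0\le i\le k$. Extrapolate $q$ from these nodes to $J$. The Lagrange coefficients have absolute sum at most $(2kb)^k/k!\le(6b)^k$. Hence
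$$ce^{\epsilon n}h(x)\le E+(6b)^k\big(Ce^{\epsilon n/2}h(x)+E\big).$$
For large $C_3$ this forces $E\ge e^{-Ck}h(x)$. Since $\binom J{k+1}\le(Ck)^{k+1}$, some $w\in B(x,n)$ satisfies
$$|\Delta_e^{k+1}\bar h(w)|\ge(Ck)^{-k-1}h(x).$$

For $x'\in B(w-z_w,c_1)$, the pair $(w-x',e)$ is admissible by (2). So $g\ge(Ck)^{-k-1}h(x)$ on that ball. The controlled density is at least $p/2$, so by Lemma A(i), $Y_{n'-1}$ lies in the ball with probability at least $e^{-Ck}$. No renewal can occur during these steps. Thus
$$\mathbb E_x\big[\rho^{n'}h(Y_{n'})\big]\le h(x)-\rho^{n'}\,\mathbb E_x\,g(Y_{n'-1}),$$
and (20) follows because $\rho\ge1/2$.

**The gains multiply.** Let $\tau$ be the exit time of $Y$ from $D(R/2)$. Let $t_1$ be the first visit to a rising point before $\tau\wedge\sigma$. Let $t_{i+1}$ be the first such visit at or after $t_i+n'$. These times are infinite if no such visit occurs.

Suppose that $\tau<\sigma$, that $h(Y_\tau)>e^{\gamma/\eta}$, and that the event in (19) does not occur. During the last crossing of $\mathcal A$, $\log h$ then increases by at least $\gamma/(2\eta)$ in at most $C_2/\eta$ steps. Divide this crossing into blocks of $n$ steps, the last possibly shorter. Blocks that start at points that are not rising contribute at most $2C_2\epsilon/\eta=\gamma/(4\eta)$ in total. Each other block contributes at most $Cn$, by (16). Since $n'\le Cn$, it follows that $t_L<\infty$ for some deterministic $L\ge c/(\eta k)$.

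Let $Q_0'$ and $Q_1'$ be the analogues of $Q_0$ and $Q_1$ for $Y$. No reward is collected before $\tau$, so
$$Q_1'\le\mathbb E\big[\rho^{t_L}h(Y_{t_L});\,t_L<\infty\big]+\mathbb E\big[h(Y_\tau);\,\tau<\sigma,\ t_L=\infty\big].$$
By (20) and optional stopping, the first term is at most $\xi Q_1$, where $\xi=(1-\delta)^{L-1}$. By the previous paragraph, (18) and (19), the second is at most $e^{-\gamma/\eta}+e^{-1/\eta}$.

The two chains can be coupled to agree until they leave $D(R'/2)$. So (17) and (18) give $Q_0'\ge Q_0-e^{-c/\eta}$. Since $Q_0=2Q_1\ge1$,
$$\frac{Q_1}{Q_0+Q_1}-\frac{Q_1'}{Q_0'+Q_1'}\ \ge\ \frac13-\frac\xi{2+\xi}-Ce^{-c/\eta}\ \ge\ c\min\{1,\delta L\}.$$
The exponential error is absorbed because $k\le\log(1/\eta)$.

The left side is an average over $t$, with geometric weights, of $\mathbb E\Phi(X_t)-\mathbb E\Phi(Y_t)$. Some finite horizon therefore attains at least this difference. Since $\delta L\ge\eta^{-1}(Ck)^{-k-2}$ and $R\Phi$ is 1-Lipschitz, Proposition 5 follows. ∎
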